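# A Three-Halves Power Law for Active Learning with Logged Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labels an active learner needs when its logged data almost suffice. Suppose the log is worth $M$ labeled examples, $n\le M$ further examples arrive online, and the best classifier in $\mathcal H$ has error $\nu$. The bound of Yan, Chaudhuri and Javidi (2018) charges order $\nu n$ queries for the online data. We show that the optimal expected charge is
$$\nu n\cdot\min\Big\{1,\sqrt{n\log|\mathcal H|/M}\Big\},$$
up to logarithmic factors and lower-order terms, when the disagreement coefficient and the ratio between propensities are bounded. At this cost our algorithm returns, with high probability, the very classifier obtained by labeling all the online data. Conversely, any learner that recovers half the benefit of those labels must pay this much in expectation, and no high-probability bound for it can improve on $\nu n$.

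## 1 Introduction

We study the cost of finishing a learning task that logged data have nearly finished. The learner holds examples whose labels were revealed by a known policy. It may also query labels from a stream of fresh examples, and it is judged by its error on the whole population.

Such a situation arises whenever a predictor is refreshed. A hospital may have years of recorded outcomes and one new cohort of patients whose outcomes are expensive to measure. Measuring all of them would improve the predictor modestly, and the hospital would like the same improvement from fewer measurements.

Yan et al. (2018) introduced this model for streams no longer than the log. Their label complexity is proportional to a shortfall: the sample size that the target error requires, minus the effective size $M$ of the log. A shortfall of $n$ costs order $\nu n$ queries, times a disagreement coefficient.

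The difficulty in testing whether this is optimal is that the usual minimax analysis cannot see a small shortfall. If $n\le M$, the stream changes the error bound by at most a constant factor, so a learner that ignores the stream is already rate optimal. A meaningful comparison must hold the error fixed to within a fraction of the stream's contribution. We therefore compare directly with the learner that labels the entire stream.

How many queries does it take to keep up with that learner? We show that the answer grows as $n^{3/2}$ until $n$ reaches about $M/\log|\mathcal H|$, and linearly afterwards. The upper bound is nonasymptotic, and covers every finite class and every logging policy bounded away from zero. The lower bound holds even for learners that choose arbitrary instances adaptively. Together they show how far the $\nu n$ term can be improved: by a factor of about $\sqrt{n\log|\mathcal H|/M}$ in expectation, and only by a constant with high probability.

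## 2 Preliminaries

### 2.1 Problem Setup

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $\mathcal H$ be a finite class with $|\mathcal H|\ge2$. Write $\ell_h(x,y)=\mathbb 1\{h(x)\ne y\}$ and $l(h)=\mathbb E\ell_h$. Let $h^\star$ minimize $l$ over $\mathcal H$, and put $\nu=l(h^\star)$. All ties go to the first classifier in a fixed order.

The examples $(X_t,Y_t)_{t=1}^{m+n}$ are i.i.d. from $D$. The first $m$ form the log. For $t\le m$, the learner sees $X_t$ and a bit $Z_t$, drawn independently with $\Pr(Z_t=1\mid X_t,Y_t)=Q_0(X_t)$, and it sees $Y_t$ if $Z_t=1$. The policy $Q_0$ is known.

The remaining $n$ instances arrive online, and the learner decides on arrival whether to query each label. It makes $q$ queries in total and outputs $\hat h\in\mathcal H$. Define
$$\xi=\inf_xQ_0(x)>0,\qquad \kappa=\sup_xQ_0(x)/\xi,\qquad M=m\xi,\qquad \tau=n/M .$$

### 2.2 Background on Error Estimators

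Let $w(x)=\xi/Q_0(x)$ and $u(x)=M/(mQ_0(x)+n)$. Both lie in $(0,1]$. For a function $\phi$ of an example, put
$$S_0(\phi)=\sum_{t\le m}Z_tw(X_t)\phi(X_t,Y_t),\qquad S_1(\phi)=\sum_{t>m}\phi(X_t,Y_t).$$
These have means $M\mathbb E\phi$ and $n\mathbb E\phi$. We use two unbiased estimators of $Ml(h)$:
$$A(h)=S_0(\ell_h),\qquad F(h)=\sum_{t\le m}Z_tu(X_t)\ell_h(X_t,Y_t)+S_1(u\ell_h).$$
The first is importance sampling on the log. The second is the multiple importance sampling estimator (Veach and Guibas, 1995; Yan et al., 2018) on the log and the fully labeled stream. Their minimizers are denoted by $h_{\log}$ and $h_{\rm full}$. For a constant policy, both are ordinary empirical risk minimizers.

**Additional Notations.** Let $\rho(h,h')=\Pr(h(X)\neq h'(X))$, and let $B(h,r)$ be the closed $\rho$-ball in $\mathcal H$. The set $\mathrm{DIS}(V)$ consists of the instances on which two members of $V$ differ. We use the uniform disagreement coefficient
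$$\theta=\max_{h\in\mathcal H}\sup_{r>0}\Pr(\mathrm{DIS}(B(h,r)))/r .$$
It can exceed the coefficient centered at $h^\star$, and it is at most the star number of $\mathcal H$ (Hanneke and Yang, 2015).

Logarithms are natural. For $\delta\in(0,1/4]$, define
$$L=\log\frac{|\mathcal H|}{\delta},\quad a=\log\frac1\delta+\tau\log|\mathcal H|,\quad \bar\nu=\nu+\frac LM,\quad \epsilon=\sqrt{\frac{\bar\nu L}{M}},\quad \lambda=\sqrt{\kappa\tau\log|\mathcal H|}.$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## 3 Algorithm

### 3.1 Main Ideas

Like other disagreement-based methods (Balcan et al., 2009), the algorithm forms a candidate set and queries where its members disagree. Three ideas make this set much smaller than usual.

**Key Idea 1: Predicting the Final Minimizer.** A standard candidate set must contain $h^\star$, so its tolerance must cover the sampling error of the log, which is of order $\sqrt{M\nu L}$. Ours only needs to contain $h_{\rm full}$. Its tolerance need only cover the fluctuation caused by the stream. It will often exclude $h^\star$.

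**Key Idea 2: Exchangeability.** Multiple importance sampling weights an example in the same way whether it is logged or online. Hence $h_{\rm full}$ is a symmetric function of the stream and about $M$ logged examples. Given their union, the stream is a random subset and $h_{\rm full}$ is fixed. This avoids a union bound and reduces the tolerance from $\sqrt{n\nu L}$ to about $\sqrt{n\nu a}$.

**Key Idea 3: Near-Ties Are Rare.** If a classifier nearly minimizes $A$, then a nearby classifier becomes the minimizer once a small random fraction of its own mistakes is erased. This erasure barely changes the distribution of the log. Since each log has only one minimizer, few classifiers can have this property.

### 3.2 Details of the Algorithm

**Algorithm 1.** The input is $\delta$, $n$, $Q_0$ and the log. The absolute constant $\gamma_0$ is fixed in Lemma 6.

1. Compute $\hat\nu=(A(h_{\log})+L)/M$ and $\hat\rho(h,h')=S_0(\mathbb 1\{h\ne h'\})/M$.
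2. Set $\Delta(h,h')=\gamma_0\big(\min\{\sqrt{n\hat\nu a},\sqrt{n\hat\rho(h,h')L}\}+L\big)$.
3. Set $V=\{h\in\mathcal H: A(h)\le A(h')+\Delta(h,h')\text{ for all }h'\in\mathcal H\}$.
4. For each online $X_t$, query $Y_t$ if $X_t\in\mathrm{DIS}(V)$. Otherwise assign it the label $h_{\log}(X_t)$.
5. Output the minimizer over $V$ of $F$, computed with these labels.

The set $V$ always contains $h_{\log}$ and depends only on the log. All queries can therefore be answered in one batch.

## 4 Analysis

Theorems 1 and 2 assume that $\nu\le1/2$, $1\le n\le M$ and $M\ge c_0L$. Here and below, $c_0,c_1,c_2$ are positive absolute constants. Proofs are in the Appendix.

### 4.1 Consistency

The algorithm reproduces the fully supervised classifier.

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 outputs $\hat h=h_{\rm full}$. Moreover, $\mathbb E\,l(\hat h)\le\mathbb E\,l(h_{\rm full})+c_1\delta\epsilon$.

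### 4.2 Label Complexity

**Theorem 2.** The number of queries made by Algorithm 1 satisfies
$$\mathbb Eq\le c_1\,\bar\nu n\lambda\left(\sqrt a\,\log\log(8|\mathcal H|)+\theta\min\{\sqrt a,\lambda L\}+\frac{(\theta+\log M)L}{\sqrt{\bar\nu n}}\right)+\delta n .$$
Also, $\mathbb Eq\le c_1\theta\bar\nu n+\delta n$, and $q\le c_1(\theta\bar\nu n+\log(1/\delta))$ with probability at least $1-2\delta$.

The prefactor $\bar\nu n\lambda$ equals $\bar\nu n^{3/2}\sqrt{\kappa\log|\mathcal H|/M}$. Once $\theta\lambda L\le1$, the leading term is free of $\theta$.

### 4.3 Lower Bound

For the converse we ask much less of the learner. It only has to recover half of the reduction in error that the labeled stream provides.

**Theorem 3.** Fix a power of two $N\ge2$, $\nu_0\in(0,1/2]$ and $\xi,\tau\in(0,1]$. Let $Q_0\equiv\xi$ and $n=\lfloor\tau M\rfloor$. There is a class of size $N$ and, for every sufficiently large $m$, a prior on distributions with $\nu\le\nu_0$ and $\theta\le2$, such that the following holds. Write $\mathcal R$ for expected error averaged over the prior. Then
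$$\mathcal R(h_{\log})-\mathcal R(h_{\rm full})\ge c_2\tau\sqrt{\nu_0\log N/M}.\tag{1}$$
Every learner with $\mathcal R(\hat h)\le\frac12\big(\mathcal R(h_{\log})+\mathcal R(h_{\rm full})\big)$ satisfies, under the prior,
$$\mathbb Eq\ge c_2\nu_0n\min\{1,\sqrt{\tau\log N}\},\tag{2}$$
$$\Pr(q>\nu_0n/400)\ge c_2\tau^2.\tag{3}$$
This remains true if the learner knows the prior and may request fresh labels at instances of its choice.

To combine the bounds, fix the parameters of Theorem 3. Consider all problems with $|\mathcal H|=N$, $\nu\le\nu_0$, $\theta\le2$ and $Q_0\equiv\xi$. Let $\Lambda$ be the least worst-case value of $\mathbb Eq$ among learners that satisfy, on every such problem,
$$\mathbb E\,l(\hat h)\le\mathbb E\,l(h_{\rm full})+\tfrac{c_2}2\tau\sqrt{\nu_0\log N/M}.$$

**Corollary 4.** For all sufficiently large $m$,
$$\min\{1,\sqrt{\tau\log N}\}\ \lesssim\ \frac{\Lambda}{\nu_0n}\ \lesssim\ \min\Big\{1,\ \sqrt{\tau\log N}\cdot\sqrt{\log\tfrac1{\tau\nu_0}}\,\log\log(8N)\Big\}.$$

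### 4.4 Remarks

First, we compare with Theorem 3 of Yan et al. (2018), a high-probability bound whose leading term is $\nu n$ times a disagreement coefficient. By (3), a learner that recovers half the stream's benefit cannot improve on $\nu n$ with failure probability below $c_2\tau^2$. By (2), it cannot do so even in expectation when $M/\log|\mathcal H|\lesssim n\le M$. For shorter streams, the exponent of $n$ in the expected cost becomes $3/2$.

Second, a larger log makes each query more valuable. Fix $D$, $\mathcal H$ and $Q_0$, and take $\delta=1/m$ and $n\asymp(m/\log m)^{1/3}$. Then Algorithm 1 reproduces the effect of all $n$ labels with $O(1)$ expected queries.

Third, the usual hard instance, a shattered set, cannot give Theorem 3. On $d$ shattered points of mass $\nu_0/d$ each, empirical risk minimization treats the points separately. Run Algorithm 1 once per point with failure probability $\delta/d$, setting the labels elsewhere to zero. For a constant policy this costs $O(\nu_0n\sqrt{\tau\log(d/\delta)})+\delta n+o(n)$ expected queries, although $\log|\mathcal H|\asymp d$. Our construction uses an orthogonal code instead.

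## 5 Related Work

The closest work is Yan et al. (2018) and its sequel, Yan et al. (2019). The sequel improves the bounds through variance control and a new query rule. Both control the excess error up to constant factors. The later rule makes no queries when $M\ge2n$, so in that regime it gains nothing from online labels. Neither paper bounds the label complexity of all learners from below.

Without a log, Kääriäinen (2006) and Beygelzimer et al. (2009) prove lower bounds that are quadratic in the ratio of $\nu$ to the target excess error. Hanneke (2025) attains the optimal leading term for every VC class, with no disagreement coefficient. These results also hold up to constants, so they do not determine the cost of a small shortfall.

Caponnetto and Rakhlin (2006) show that almost-minimizers of the empirical risk have vanishing diameter in Donsker classes. Our change of measure follows the "lead pack" argument of Devroye et al. (2013), who bound the probability of a near-tie under noise that the learner injects. Beier and Vöcking (2006) prove related bounds in smoothed analysis. Injected noise would change our output, so we use the sampling noise of the log itself, and we count contenders at every scale. The notion of a certified classifier is adapted from Makarychev and Makarychev (2020). Lemma 8 is the finite form of the variational principle of Ekeland (1974).

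That further sampling pays only near a tie is classical in Bayesian sequential testing and selection (Breakwell and Chernoff, 1964; Chick and Frazier, 2012). Theorem 2 gives a prior-free form of this principle for arbitrary finite classes. The lower bound uses smoothing and anti-concentration of Gaussian maxima, as in Chernozhukov et al. (2015). Its threshold $1/\log N$ is the familiar noise level at which the maximizer of $N$ independent Gaussians becomes unstable (see Chatterjee, 2014).

## 6 Conclusion and Future Work

The expected cost of making up a small shortfall in logged data grows as its three-halves power. The linear cost is optimal for larger shortfalls and for high-probability guarantees.

Several questions remain. We have not determined the best dependence on $\kappa$ and $\theta$, or whether the extra logarithms in Corollary 4 are needed. The lower bound is asymptotic in $m$, and it uses the model's requirement that $\hat h\in\mathcal H$. Finally, Algorithm 1 enumerates $\mathcal H$, and an implementation through an optimization oracle would be useful.

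## Appendix A. Preliminaries

### A.1 Summary of Key Notations

Let $g_{h,h'}=(\ell_h-\ell_{h'})_+$ indicate that $h$ is wrong and $h'$ is right. Then $\ell_h-\ell_{h'}=g_{h,h'}-g_{h',h}$ and $\rho(h,h')=\mathbb Eg_{h,h'}+\mathbb Eg_{h',h}$. Put
$$W(\phi)=S_1(\phi)-\tau S_0(\phi),\qquad s=\sqrt{n\bar\nu a},\qquad T(h,h')=\min\{s,\sqrt{n\rho(h,h')L}\}+L .$$
The identity $w-u=\tau wu$ gives
$$F(h)=A(h)+W(u\ell_h).\tag{4}$$
We repeatedly use $\max\{1,\tau L\}\le a\le L$ and $L\le M\epsilon\le M\bar\nu$.

### A.2 Elementary Facts

**Fact 5.** Let $S$ be a sum of independent $[0,1]$-valued variables, or the sum of a uniformly random fixed-size subset of a list of numbers in $[0,1]$. For $y>0$,
$$\Pr\big(|\sqrt S-\sqrt{\mathbb ES}|>\sqrt y\big)\le2e^{-y}.$$

*Proof.* Let $\mu=\mathbb ES$. The Chernoff bound for either tail beyond $x$ has exponent $x\log(x/\mu)-x+\mu$. It also holds without replacement (Hoeffding, 1963, Theorem 4). Since $x\log(x/\mu)\ge2x(1-\sqrt{\mu/x})$, the exponent is at least $(\sqrt x-\sqrt\mu)^2$. ∎

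## Appendix B. Deviation Bounds

Consider the sums $F(h)$, $S_0(\phi)$ and $S_1(\phi)$ for all $h,h'\in\mathcal H$ and
$$\phi\in\{\ell_h,\ u\ell_h,\ g_{h,h'},\ ug_{h,h'},\ \mathbb 1\{h\ne h'\}\}.$$
Let $\mathcal E_1$ be the event that each of these sums satisfies $|\sqrt S-\sqrt{\mathbb ES}|\le2\sqrt L$. By Fact 5, it fails with probability at most $22|\mathcal H|^2e^{-4L}\le\delta/3$.

On $\mathcal E_1$, the minima of $\sqrt A$ and $\sqrt F$ are within $2\sqrt L$ of $\sqrt{M\nu}$. Also, $|\sqrt{n\hat\rho}-\sqrt{n\rho}|\le2\sqrt L$. Therefore
$$\hat\nu\asymp\bar\nu,\qquad l(h_{\log}),\,l(h_{\rm full})\lesssim\bar\nu,\qquad \Delta(h,h')\asymp\gamma_0T(h,h'),\tag{5}$$
with constants that do not depend on $\gamma_0$. Since $\tau\le1$, we also have $|W(\phi)|\lesssim\sqrt{nL\,\mathbb E\phi}+L$ for each listed $\phi$.

**Lemma 6.** There are an absolute constant $\gamma_0$ and an event $\mathcal E_2$ of probability at least $1-\delta/3$ such that $h_{\rm full}\in V$ on $\mathcal E_1\cap\mathcal E_2$.

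*Proof.* Write $f=h_{\rm full}$. By (5), it suffices to prove $A(f)-A(h')\lesssim T(f,h')$ for all $h'$. Since $F(f)\le F(h')$, equation (4) gives
$$A(f)-A(h')\le W(ug_{h',f})-W(ug_{f,h'})\lesssim\sqrt{n\rho(f,h')L}+L .$$
It remains to prove a bound of order $s+L$. Again by (4),
$$A(f)-A(h')\le A(f)-A(h_{\log})\le W(u\ell_{h_{\log}})-W(u\ell_f).\tag{6}$$
For fixed $h$, let $p(h)=\mathbb E[u\ell_h]\le l(h)$. On $\mathcal E_1$, both $h=h_{\log}$ and $h=f$ satisfy
$$|\tau S_0(u\ell_h)-np(h)|\lesssim\tau\sqrt{M\bar\nu L}=\sqrt{n\bar\nu\tau L}\le s.\tag{7}$$
The classifier $h_{\log}$ is independent of the stream. By Fact 5, except with probability $2e^{-4a}$,
$$\sqrt{S_1(u\ell_{h_{\log}})}\le\sqrt{np(h_{\log})}+2\sqrt a.\tag{8}$$

To treat $f$, realize $Z_t$ as $\mathbb 1\{U'_t\le Q_0(X_t)\}$ with independent uniform variables $U'_t$. Let $J$ consist of the online indices and those $t\le m$ with $U'_t\le\xi$. Given $J$, the examples indexed by $J$ are i.i.d. from $D$ and independent of the rest. They enter $F$ only through the symmetric sum $\Sigma(h)=\sum_{t\in J}u(X_t)\ell_h(X_t,Y_t)$.

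Condition further on their multiset and on the data outside $J$. Then $f$ is fixed, and the stream is a uniformly random $n$-subset of the multiset. Thus, except with probability $2e^{-4a}$,
$$\sqrt{S_1(u\ell_f)}\ge\sqrt{n\Sigma(f)/|J|}-2\sqrt a .$$
Except with probability $2(|\mathcal H|+1)e^{-4L}$, Fact 5 also gives $|J|\ge M/4$ and $\sqrt{\Sigma(h)}\ge\sqrt{|J|p(h)}-2\sqrt L$ for all $h$. Here we take $c_0\ge16$. Hence
$$\sqrt{S_1(u\ell_f)}\ge\sqrt{np(f)}-4\sqrt{\tau L}-2\sqrt a\ge\sqrt{np(f)}-6\sqrt a.\tag{9}$$

Let $\mathcal E_2$ be the event that (8) and (9) hold. The failure probabilities sum to less than $\delta/3$. On $\mathcal E_1\cap\mathcal E_2$, these inequalities and (5) give
$$S_1(u\ell_{h_{\log}})-np(h_{\log})\lesssim s+a,\qquad np(f)-S_1(u\ell_f)\lesssim s.$$
Together with (7), they bound (6) by a constant times $s+L$. ∎

**Lemma 7.** There is an absolute constant $\gamma_1$ with the following property. Suppose that $y\ge1$ and $|\sqrt{A(h)}-\sqrt{Ml(h)}|\le\sqrt{yL}$ for all $h$. Then every $h$ with $A(h)\le\max_{h'\in V}A(h')$ satisfies $l(h)\le\nu+\gamma_1y\epsilon$.

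*Proof.* The assumption gives $A(h^\star)\le M\nu+3yM\epsilon$ and $\hat\nu\le3y\bar\nu$. Thus every value of $\Delta$ is $O(yM\epsilon)$. Comparing members of $V$ with $h^\star$ gives $A(h)\le M\nu+O(yM\epsilon)$, and in particular $A(h)\lesssim yM\bar\nu$. Finally,
$$Ml(h)\le A(h)+2\sqrt{yLA(h)}+yL\le M\nu+O(yM\epsilon).\qquad∎$$

Define the deterministic quantities
$$\mathcal H'=\{h:l(h)\le\nu+4\gamma_1\epsilon\},\qquad\beta=(1+4\gamma_1)\bar\nu,\qquad G=\sqrt{\kappa M\beta\log(2|\mathcal H|)}.$$
Choose $c_0$ large enough that $4\gamma_1\epsilon\le1/4$. Then $l(h)\le\min\{\beta,3/4\}$ on $\mathcal H'$. On $\mathcal E_1$, Lemma 7 applies with $y=4$, so $V\subseteq\mathcal H'$. Also, $G\ge\log(2|\mathcal H|)$, because $M\beta\ge L$.

## Appendix C. Technical Lemmas

Attach fresh independent uniform variables $U_t\in[0,1]$ to the logged examples. They are used only in the analysis. For $b\in(0,1]$, define
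$$d_b(h,h')=\sum_{t\le m}\mathbb 1\{U_t\le b\}Z_tw(X_t)g_{h,h'}(X_t,Y_t).$$
This is nonnegative, nondecreasing in $b$, and zero when $h=h'$. It satisfies the triangle inequality because $g$ does.

Call $h$ *$b$-certified* if it is the first minimizer of $h'\mapsto A(h')+d_b(h,h')$. Let $\mathcal C_b$ be the set of these classifiers. It always contains $h_{\log}$, and it equals $\{h_{\log}\}$ when $b<\min_tU_t$.

**Lemma 8.** For every $h$ and $b$, there is $\pi_b(h)\in\mathcal C_b$ with $A(\pi_b(h))+d_b(h,\pi_b(h))\le A(h)$.

*Proof.* The set $E=\{h':A(h')+d_b(h,h')\le A(h)\}$ contains $h$. Let $\pi$ be the first minimizer of $A$ on $E$, and let $\pi'$ be the first minimizer of $A(\cdot)+d_b(\pi,\cdot)$ on $\mathcal H$.

We have $A(\pi')+d_b(\pi,\pi')\le A(\pi)$, so $\pi'\in E$ by the triangle inequality. It follows that $A(\pi')=A(\pi)$ and $d_b(\pi,\pi')=0$. Each of $\pi,\pi'$ therefore solves both minimization problems. The tie-breaking rule forces $\pi=\pi'$. ∎

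The next lemma is the main step. It shows that certified classifiers other than $h_{\log}$ are rare.

**Lemma 9.** Let $\mathcal N(b)=|(\mathcal C_b\cap\mathcal H')\setminus\{h_{\log}\}|$. If $b\le1/(5G)$, then $\mathbb E\,\mathcal N(b)\le10bG$.

*Proof.* Fix $h\in\mathcal H'$, and let $p=\mathbb E[Z\ell_h]\le\min\{l(h),\kappa\xi\beta\}$. Form a modified log as follows. Whenever $Z_t\ell_h(X_t,Y_t)=1$ and $U_t\le b$, replace $(X_t,Y_t,Z_t)$ by an independent logged triple conditioned on $h(X)=Y$.

Let $A'$ be the estimator $A$ on the modified log. The removals increase $A(h')-A(h)$ by exactly $d_b(h,h')$. The insertions cannot decrease it, because $h$ classifies them correctly. Hence
$$A'(h')-A'(h)\ge A(h')+d_b(h,h')-A(h).$$
So if $h\in\mathcal C_b$, then $h$ is the first minimizer of $A'$.

The modified triples are i.i.d. Their density with respect to the original law is $1+b\psi_h$, where
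$$\psi_h=\frac{p}{1-l(h)}(1-\ell_h)-Z\ell_h .$$
Since $p\le l(h)\le3/4$, we have $\mathbb E\psi_h=0$, $|\psi_h|\le3$ and $\mathbb E\psi_h^2\le4p$. Put $R_h=\sum_{t\le m}\psi_h(X_t,Y_t,Z_t)$. The likelihood ratio of the whole log is at most $e^{bR_h}$, so
$$\Pr(h\in\mathcal C_b)\le\mathbb E\big[e^{bR_h}\mathbb 1\{h_{\log}=h\}\big].$$
Subtract $\Pr(h_{\log}=h)$ and sum over $h\in\mathcal H'$. The events $\{h_{\log}=h\}$ are disjoint. With $R=\max\{0,\max_{h\in\mathcal H'}R_h\}$, we obtain
$$\mathbb E\,\mathcal N(b)\le\mathbb Ee^{bR}-1 .$$

Let $\eta=\log(2|\mathcal H|)/(3G)$, so that $b\le\eta\le1/3$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\eta R_h}\le e^{4\eta^2\kappa M\beta}=(2|\mathcal H|)^{4/9}$. Thus $\mathbb Ee^{\eta R}\le(2|\mathcal H|)^{13/9}$. By Jensen's inequality,
$$\mathbb Ee^{bR}\le(\mathbb Ee^{\eta R})^{b/\eta}\le e^{5bG}\le1+10bG.\qquad∎$$

We now show that each candidate is close to a certified classifier. Define
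$$r(y)=\min\{\bar\nu,\ s/y,\ nL/y^2\}+\min\{\bar\nu,\ L/y\}.$$

**Lemma 10.** There is an event $\mathcal E_3$ of probability at least $1-\delta/3$ such that, on $\mathcal E_1\cap\mathcal E_3$, all $h\in V$ and $b\in(0,1]$ satisfy $\pi_b(h)\in\mathcal H'$ and $\rho(h,\pi_b(h))\lesssim r(bM)$.

*Proof.* By (5), choose an absolute constant $\gamma_2\ge16$ such that $\Delta<\gamma_2T/4$ on $\mathcal E_1$. For each ordered pair, define the deterministic level
$$b_{h,h'}=\frac{\gamma_2T(h,h')}{M\,\mathbb Eg_{h,h'}}\in(0,\infty].$$
If $b_{h,h'}\le1$, then $d_{b_{h,h'}}(h,h')$ has mean $\gamma_2T(h,h')\ge16L$. Let $\mathcal E_3$ be the event that all these sums are at least a quarter of their means. By Fact 5, it fails with probability at most $2|\mathcal H|^2e^{-4L}\le\delta/3$.

Let $h\in V$ and $\pi=\pi_b(h)$. Since $A(\pi)\le A(h)$, Lemma 7 gives $h,\pi\in\mathcal H'$. Hence $\rho(h,\pi)\le2\beta$. Next,
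$$d_b(h,\pi)\le A(h)-A(\pi)\le\Delta(h,\pi)<\gamma_2T(h,\pi)/4 .$$
Monotonicity in $b$ forces $b<b_{h,\pi}$. That is, $bM\,\mathbb Eg_{h,\pi}\le\gamma_2T(h,\pi)$.

The inequality $A(\pi)\le A(h)$ also says that $S_0(g_{\pi,h})\le S_0(g_{h,\pi})$. On $\mathcal E_1$, this implies $M\,\mathbb Eg_{\pi,h}\le2M\,\mathbb Eg_{h,\pi}+32L$. Adding the two directions gives
$$bM\rho(h,\pi)\lesssim\min\{s,\sqrt{n\rho(h,\pi)L}\}+L .$$
With $y=bM$, this yields $\rho(h,\pi)\lesssim\min\{s/y,nL/y^2\}+L/y$. Combining it with $\rho(h,\pi)\lesssim\bar\nu$ proves the claim. ∎

## Appendix D. Proof of Consistency

*Proof of Theorem 1.* Members of $V$ agree on all unqueried online instances. Assigning labels there changes $F$ by the same amount throughout $V$. So the output is $h_{\rm full}$ whenever $h_{\rm full}\in V$, and Lemma 6 gives the first claim.

For $y\ge1$, Fact 5 and Lemma 7 give $\Pr(l(\hat h)-\nu>\gamma_1y\epsilon)\le2|\mathcal H|e^{-yL}\le2\delta^y$. Consequently,
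$$\mathbb E[l(\hat h)-l(h_{\rm full})]\le\mathbb E\big[(l(\hat h)-\nu)\mathbb 1\{\hat h\ne h_{\rm full}\}\big]\le\gamma_1\epsilon\Big(\delta+\int_1^\infty2\delta^y\,dy\Big)\le3\gamma_1\delta\epsilon.\qquad∎$$

## Appendix E. Proof of Label Complexity

*Proof of Theorem 2.* Since $V$ depends only on the log, $\mathbb Eq=n\,\mathbb E\Pr(\mathrm{DIS}(V))$. The complement of $\mathcal E_1\cap\mathcal E_3$ contributes at most $\delta n$. We now work on $\mathcal E_1\cap\mathcal E_3$.

For $j\ge0$, put
$$b_j=2^{-j}/(5G),\qquad y_j=b_jM,\qquad \mathcal P_j=\{\pi_{b_j}(h):h\in V\}\subseteq\mathcal C_{b_j}\cap\mathcal H'.$$
Almost surely, $\mathcal P_j=\{h_{\log}\}$ for all large $j$. For each $f\in\mathcal P_j$, choose $h\in V$ with $f=\pi_{b_j}(h)$, and call $\pi_{b_{j+1}}(h)$ the parent of $f$ at level $j$. By Lemma 10 and $r(y/2)\le4r(y)$, the parent is within distance $O(r(y_j))$ of $f$.

Let $x\in\mathrm{DIS}(V)$. Choose $h\in V$ with $h(x)\ne h_{\log}(x)$, and put $f_0=\pi_{b_0}(h)$. There are two cases.

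- If $f_0(x)\ne h(x)$, then $x$ lies in the disagreement region of a ball of radius $O(r(y_0))$ around a member of $\mathcal P_0$.
- Otherwise, follow the successive parents $f_0,f_1,\dots$, which eventually equal $h_{\log}$. At the first $j$ with $f_{j+1}(x)\ne f_j(x)$, we have $f_j\ne h_{\log}$. So $x$ separates a member of $\mathcal P_j\setminus\{h_{\log}\}$ from its parent.

It follows that
$$\Pr(\mathrm{DIS}(V))\lesssim\theta r(y_0)\big(1+\mathcal N(b_0)\big)+\sum_{j\ge0}r(y_j)\mathcal N(b_j).$$
Taking expectations and applying Lemma 9 gives
$$\mathbb Eq-\delta n\lesssim\theta nr(y_0)+\frac{nG}M\sum_{j\ge0}y_jr(y_j).\tag{10}$$

We have $nG/M\asymp\lambda\sqrt{\bar\nu n}$ and $y_0=M/(5G)$. Therefore
$$nr(y_0)\lesssim\bar\nu n\lambda\min\{\sqrt a,\lambda L\}+L\lambda\sqrt{\bar\nu n}.$$
For the sum in (10), write
$$yr(y)=\min\{\bar\nu y,s,nL/y\}+\min\{\bar\nu y,L\}.$$
In the first minimum, the terms with $y_j\le s/\bar\nu$ or $y_j\ge nL/s$ are bounded by geometric series with total $O(s)$. The ratio of these two thresholds is $L/a\le1+\log|\mathcal H|$. Hence there are $O(\log\log(8|\mathcal H|))$ other terms, each at most $s$. The second minimum sums to $O(L\log M)$, since $\bar\nu y_0\le M$. Substituting in (10) proves the main bound.

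For the remaining claims, $V\subseteq B(h^\star,2\beta)$ on $\mathcal E_1$. The disagreement region of this fixed ball has mass at most $2\theta\beta$, which gives the second expectation bound. Applying Fact 5 to the number of online instances in that region gives the high-probability bound. ∎

## Appendix F. Proof of the Lower Bound

Throughout this appendix, $N,\nu_0,\xi,\tau$ are fixed and $m\to\infty$. No $o(1)$ term depends on the learner.

### F.1 Construction

Let $\mathcal X=\{0,1,\dots,N\}$. Each $x\ge1$ has mass $\nu_0/N$. The point $0$ has the remaining mass and always has label $0$.

Let $v_1,\dots,v_N\in\{\pm1\}^N$ be the orthogonal rows of a Hadamard matrix. Define $h_j(0)=0$ and $h_j(x)=(1+v_j(x))/2$ for $x\ge1$. Distinct classifiers are at distance $\nu_0/2$, and $\mathrm{DIS}(\mathcal H)$ has mass at most $\nu_0$. Thus $\theta\le2$, and every classifier has error at most $\nu_0$.

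Put $K=M\nu_0/N$. Under the prior, the probabilities $\Pr(Y=1\mid X=x)=(1+\mu_x)/2$, for $x\ge1$, are independent $\mathrm{Beta}(K/2,K/2)$ variables. Then
$$l(h_j)=\frac{\nu_0}2-\sigma\Theta_j,\qquad\sigma=\sqrt{\frac{\nu_0}{8M}},\qquad\Theta_j=\sqrt{\frac{2K}N}\sum_{x=1}^Nv_j(x)\mu_x .$$

Suppose $k_x$ labels have been observed at $x$, and their values $2Y-1$ sum to $s_x$. By conjugacy, the posterior mean of $\mu_x$ is $\hat\mu_x=s_x/(K+k_x)$, even under adaptive sampling. Unlabeled instances carry no information about $\mu$. Let $\hat\Theta$ be the corresponding posterior mean of $\Theta$.

Finally, let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$. Put $\zeta^*=\max_j\zeta_j$ and $\omega=\mathbb E\zeta^*\asymp\sqrt{\log N}$.

### F.2 The Value of the Labeled Stream

**Lemma 11.** Let $\tau'\in\{0,\tau\}$ and $\alpha=\sqrt{1+\tau'/(2+\tau')}$. Suppose the data consist of the log and $\lfloor\tau'M\rfloor$ labeled online examples. Then $\hat\Theta$ is bounded in $L^2$ and converges in law to $\alpha\zeta$. The index $j'$ of the empirical risk minimizer satisfies $\mathbb E\Theta_{j'}\to\alpha\omega$.

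*Proof.* The counts $k_x$ are independent of $\mu$, and $k_x/K\to1+\tau'$ in $L^2$. The variables $\sqrt K\mu_x$ converge to independent standard Gaussians.

Given $\mu$ and the counts, the $s_x$ are independent sums of $k_x$ signs with mean $\mu_x$. By the central limit theorem, the variables $(s_x-k_x\mu_x)/\sqrt K$ converge to independent $N(0,1+\tau')$ variables, independent of the limit of $\sqrt K\mu$. So the $s_x/\sqrt K$ converge to independent centered Gaussians of variance $(1+\tau')(2+\tau')$. The $\sqrt{2K}\hat\mu_x$ thus have limiting variance $\alpha^2$. Orthogonality of the $v_j$ gives the stated limit for $\hat\Theta$.

Since $\mathbb E\mu_x^2=1/(K+1)$, we have $\mathbb E[s_x^2\mid k_x]\le k_x(K+k_x)/K$. Hence $\mathbb E[K\hat\mu_x^2\mid k_x]\le1$. This gives the $L^2$ bound, and therefore $\mathbb E\max_j\hat\Theta_j\to\alpha\omega$.

Let $\tilde\Theta$ be obtained from $\hat\Theta$ by replacing $\hat\mu_x$ with $\tilde\mu_x=s_x/((2+\tau')K)$. The index $j'$ maximizes $\tilde\Theta_j$, and
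$$\mathbb E\,K(\tilde\mu_x-\hat\mu_x)^2\le\mathbb E\Big(\frac{K+k_x}{(2+\tau')K}-1\Big)^2\to0 .$$
Thus $\mathbb E\|\tilde\Theta-\hat\Theta\|_\infty\to0$, and $\mathbb E\Theta_{j'}=\mathbb E\hat\Theta_{j'}\to\alpha\omega$. ∎

### F.3 The Value of Adaptive Queries

**Lemma 12.** If $\eta\ge2\omega$, then $\mathbb E\sum_je^{-\eta(\zeta^*-\zeta_j)}\le1+2\omega/\eta$.

*Proof.* For $y\ge0$, shifting the $j$th coordinate by $y$ gives
$$\sum_j\Pr(\zeta_j\ge\zeta^*-y)=\sum_j\mathbb E\big[e^{y\zeta_j-y^2/2}\mathbb 1\{\zeta_j=\zeta^*\}\big]=\mathbb Ee^{y\zeta^*-y^2/2}\le e^{y\omega}.$$
The last step is Gaussian concentration: a 1-Lipschitz function $f$ of $\zeta$ satisfies $\mathbb Ee^{y(f-\mathbb Ef)}\le e^{y^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Integrating against $\eta e^{-\eta y}\,dy$ bounds the desired expectation by $\eta/(\eta-\omega)\le1+2\omega/\eta$. ∎

Set $\eta=\max\{2\omega,8/\sqrt\tau\}$, so that $2\omega/\eta^2\le\omega\tau/32$. Let $\hat\jmath$ be the index of the learner's output.

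**Lemma 13.** Every learner satisfies
$$\mathbb E\Theta_{\hat\jmath}\le\omega\Big(1+\frac\tau{32}\Big)+\frac{\eta\,\mathbb Eq}{M\nu_0}+o(1).\tag{11}$$
If $q\le\nu_0n/400$ always, then $\mathbb E\Theta_{\hat\jmath}\le\omega(1+\tau/16)+o(1)$.

*Proof.* We may assume $\mathbb Eq<\infty$. Give the learner its random seed and all unlabeled instances in advance. Let $\hat\Theta(i)$ be the posterior mean after $i$ queries. For each $m$ this is a bounded martingale, $q$ is a stopping time, and $\mathbb E\Theta_{\hat\jmath}\le\mathbb E\max_j\hat\Theta_j(q)$.

A query at $0$ changes nothing. A query at $x\ge1$ changes each $\hat\Theta_j$ by $v_j(x)\chi$, for a single variable $\chi$. Given the past, $\chi$ has mean zero and lies in an interval of length at most $\sqrt{2K/N}\cdot2/K=\sqrt{8/(M\nu_0)}$. By Hoeffding's lemma,
$$\mathbb E[e^{z\chi}\mid\text{past}]\le e^{z^2/(M\nu_0)}\quad\text{for all real }z.\tag{12}$$

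Let $\Psi(z)=\eta^{-1}\log\sum_je^{\eta z_j}$, which is at least $\max_jz_j$. By (12) and Jensen's inequality, each query increases $\Psi(\hat\Theta)$ by at most $\eta/(M\nu_0)$ in conditional expectation. Optional stopping gives
$$\mathbb E\Theta_{\hat\jmath}\le\mathbb E\Psi(\hat\Theta(0))+\eta\,\mathbb Eq/(M\nu_0).$$
Since $\Psi$ is Lipschitz, Lemma 11 gives $\mathbb E\Psi(\hat\Theta(0))\to\mathbb E\Psi(\zeta)$. By Lemma 12 and Jensen's inequality, $\mathbb E\Psi(\zeta)\le\omega+2\omega/\eta^2$. This proves (11).

Now suppose $q\le\nu_0n/400$ always. If $\eta=2\omega$, the query term in (11) is at most $\omega\tau/200$, and the claim follows.

Otherwise $\eta=8/\sqrt\tau$, and $4\eta^2q/(M\nu_0)\le0.64<\log2$. Let $j_0$ maximize $\hat\Theta_j(0)$. By (12), each process
$$\exp\Big(\eta\big(\hat\Theta_j(i)-\hat\Theta_{j_0}(i)\big)-\frac{4\eta^2i}{M\nu_0}\Big)$$
is a supermartingale. Using $z_+\le e^{\eta z}/\eta$ and optional stopping, we get
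$$\mathbb E\max_j\hat\Theta_j(q)\le\mathbb E\hat\Theta_{j_0}(0)+\frac2\eta\,\mathbb E\sum_{j\ne j_0}e^{\eta(\hat\Theta_j(0)-\hat\Theta_{j_0}(0))}.$$
The last sum is a bounded continuous function of $\hat\Theta(0)$. By Lemmas 11 and 12, the right side is at most $\omega+4\omega/\eta^2+o(1)=\omega(1+\tau/16)+o(1)$. ∎

### F.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* For $\tau\le1$, we have $\sqrt{1+\tau/(2+\tau)}\ge1+\tau/7$. Lemma 11 therefore gives
$$\mathcal R(h_{\log})-\mathcal R(h_{\rm full})\ge\sigma(\omega\tau/7-o(1)),$$
which proves (1). A learner that recovers half of this difference satisfies
$$\mathbb E\Theta_{\hat\jmath}\ge\omega(1+\tau/14)-o(1).\tag{13}$$
Comparing (13) with (11), we find that for large $m$,
$$\mathbb Eq\ge\frac{M\nu_0\,\omega\tau}{32\eta}\ge\frac{\nu_0n}{32}\min\Big\{\frac12,\frac{\omega\sqrt\tau}8\Big\}.$$
This proves (2).

Suppose (3) fails. Stop the learner just before it would exceed $\nu_0n/400$ queries, and output $h_1$ in that case. By the Cauchy–Schwarz inequality, this lowers $\mathbb E\Theta_{\hat\jmath}$ by at most $2\tau\sqrt{c_2\,\mathbb E\|\Theta\|_\infty^2}$.

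The vector $\Theta$ converges in law to $\sqrt2\zeta$. It is bounded in $L^4$, because $\mathbb E\mu_x^4=3/((K+1)(K+3))$. Hence $\mathbb E\|\Theta\|_\infty^2\to2\mathbb E\|\zeta\|_\infty^2\lesssim\omega^2$.

For a small enough absolute constant $c_2$ and large $m$, (13) then shows that the stopped learner has $\mathbb E\Theta_{\hat\jmath}\ge\omega(1+\tau/15)$. This contradicts the second claim of Lemma 13. ∎

*Proof of Corollary 4.* Average the error requirement over the prior of Theorem 3. By (1), the learner recovers at least half the stream's benefit, so (2) gives the lower bound.

For the upper bound, run Algorithm 1 with $\delta=c(\tau\nu_0)^2$, where $c$ is a small absolute constant. For large $m$ we have $\bar\nu\le2\nu_0$. Since $\delta\sqrt{L/\log N}\lesssim\sqrt\delta$, Theorem 1 gives the required error bound.

The second bound of Theorem 2 gives $\mathbb Eq\lesssim\nu_0n$, which suffices when $\tau\log N>1$. When $\tau\log N\le1$, we have $a\lesssim\log(1/(\tau\nu_0))$ and $\delta n\lesssim\nu_0n\sqrt{\tau\log N}$. The term containing $\log M$ is $o(n)$, uniformly over the problems considered. The first bound of Theorem 2 then gives the other term in the minimum. ∎
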